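\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Po}{\mathbb{P}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Prem}{\mathcal{P}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newtheorem{prob}{Problem}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}
\title{Deductible Insurance without Risk Aversion in Consumption, Investment and Insurance Problems with Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arrow's theorem on the optimality of deductibles requires a risk-averse buyer. We show that a stock market removes this requirement. Our investor lives in a regime switching economy, faces losses that are affine in wealth, and has a right-continuous consumption rate. She may randomize, and she may trade a stock with a positive risk premium continuously and without position limits. Under the expected value premium principle, every policy whose insurance is not a deductible is strictly dominated by one whose insurance is. The dominance is of first order and concerns the law of the whole consumption path and terminal wealth. Under convex premium principles that respect the convex order, incentive compatible contracts suffice in the same sense. We also determine the level of the deductible, for expected value premiums, proportional losses, and regular feedback policies whose stock share lies between positive constants. The stock holdings fix the deductible through an explicit formula that involves no preferences. With any other contract, money can be withdrawn without changing the law of wealth at any date.
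\end{abstract}
\end{frontmatter}

\section{Introduction}

In the classical insurance problem, a buyer chooses how much of each possible loss to cede and pays a premium proportional to the expected indemnity. \citet{arrow} showed that a risk-averse expected utility maximizer chooses a deductible. Expected utility is not essential here. A deductible minimizes the retained loss in the convex order, so every buyer who respects second-order stochastic dominance agrees with Arrow \citep{ohlin,gollier}.

Risk aversion, on the other hand, is essential in one period. A buyer who maximizes a survival probability leaves the largest losses uninsured \citep{gajek}. A rank-dependent buyer may insure small losses in full, and her indemnity may decrease as the loss grows \citep{bhyz}. For this reason \citet{xu} and \citet{liang} impose incentive compatibility as a constraint. Probability distortions have also been used to explain the low deductibles that households choose \citep{sydnor,barseghyan}.

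\citet{moore} placed the insurance decision inside the consumption and investment problem of \citet{merton}. \citet{zou} allowed both markets to depend on the regime of the economy. They derived a deductible from the concavity of the value function and solved the problem for logarithmic and power utilities. With relative risk aversion $1-\alpha$, their stock share and their deductible per unit of wealth in regime $i$ are
\begin{equation}\label{zc}
\pi_i=\frac{\mu_i-r_i}{(1-\alpha)\sigma_i^2},\qquad
\nu_i=1-(1+\theta_i)^{-1/(1-\alpha)},
\end{equation}
where $\theta_i$ is the premium loading.

In this paper, we ask how much of this solution is due to the preferences. The investor is assumed only to prefer more to less and to judge a policy by the law of its outcome. She may randomize and borrow freely, and her consumption rate is right-continuous. We obtain three results.

First, under the expected value principle, every policy that does not use deductibles is strictly dominated at first order by one that does (Theorem \ref{arrowthm}(a)). Arrow's conclusion therefore extends to non-concave utilities, rank-dependent utility and cumulative prospect theory, when these are applied to lifetime outcomes. Second, under a convex premium principle that respects the convex order, incentive compatibility costs the investor nothing (Theorem \ref{arrowthm}(b)).

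Third, suppose that premiums follow the expected value principle and that losses are proportional to wealth. Consider a feedback policy, regular in the sense of Section \ref{sec_level}, that holds the amount $\Pi(t,x,i)>0$ in the stock at wealth $x$. Unless its contract is the deductible $d$ given by
\begin{equation}\label{law}
\int_{x-d}^{x}\frac{dv}{\Pi(t,v,i)}=\frac{\sigma_i^2}{\mu_i-r_i}\,\ln(1+\theta_i),
\end{equation}
money can be withdrawn without changing the law of wealth at any date. With that deductible, no such withdrawal by a feedback rule is possible (Theorem \ref{levelthm}). For a constant stock share, \eqref{law} is the relation obtained by eliminating $\alpha$ from \eqref{zc}.

The closest earlier work on first-order efficiency concerns portfolios. \citet{dybvig} showed that common trading rules waste money in a complete market, and \citet{bcv} showed that efficient payoffs in such a market maximize a concave expected utility. In incomplete markets, \citet{sturm} assume preferences that favor diversification, which for their upper semicontinuous preferences on $L^1$ amounts to risk aversion. Our market is incomplete, and we make no such assumption. \citet{acciaio} use dynamic reinsurance to reach a prescribed terminal law. \citet{pomatto} obtain first-order dominance by a different mechanism, the addition of independent noise.

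It is well known that a Brownian market provides gambles, and so concavifies a utility of terminal wealth \citep{carpenter}. Here the gamble must be carried out while the investor goes on consuming and while new claims and regime changes arrive, and the law of the whole path must be preserved exactly. Our main tool is a mixing theorem that achieves this and leaves a strictly positive surplus. It combines the splitting of a probability by a martingale \citep{aumann} with the innovation representation of a two-state filter \citep{wonham}. The proof of \eqref{law} draws on the idea of changing a process while keeping its one-dimensional laws \citep{gyongy}.

Section \ref{sec_model} states the problem, and Section \ref{sec_mix} proves the mixing theorem. Section \ref{sec_arrow} determines the form of the contract, and Section \ref{sec_level} the level of the deductible. Section \ref{sec_econ} contains an economic analysis, and Section \ref{sec_concl} the conclusions.

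\section{The Model}\label{sec_model}

We use the market of \citet{zou}, with a horizon $T\in(0,\infty]$. The regime $\epsilon$ is an observable Markov chain on a finite set $\St$, with rates $q_{ij}>0$ for $j\ne i$. In regime $i$ the bond pays interest $r_i$, and the stock has drift $\mu_i>r_i$ and volatility $\sigma_i>0$. The stock is driven by a Brownian motion $W$. We write $\xi_i=(\mu_i-r_i)/\sigma_i$ and $\xi_{\min}=\min_i\xi_i>0$. A coefficient without an index is evaluated at the current regime.

Claims are the points of a random measure $N$ on $(0,\infty)\times[0,1]$. Given $\epsilon$, it is Poisson with intensity $\lambda_{\epsilon_t}\,dt\,dy$, where $\lambda_i>0$. A claim with mark $y$ at time $t$ causes the loss
\[
L_t(y)=\ell_{\epsilon_{t-}}(y)\,X_{t-}+z_{\epsilon_{t-}}(y).
\]
Here $X$ is wealth, $0\le\ell_i\le\bar\ell<1$, and $z_i\ge0$ is integrable. This covers both proportional losses and losses that do not depend on wealth.

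The investor observes at time $0$ a sequence $\zeta$ of independent uniform variables, which she may use to randomize. The three objects $W$, $(\epsilon,N)$ and $\zeta$ are independent, and together we call them the \emph{noise}. We work on the canonical space of the noise, with its augmented filtration $\{\F_t\}$.

We regard functions of the mark as random variables on $[0,1]$ and write $\cx$ for the convex order. An indemnity $I$ costs $\Prem_i(I)$ per unit of time. We assume that $\Prem_i:L^1_+[0,1]\to[0,\infty]$ is Borel and convex, that $\Prem_i(0)=0$, and that $I'\cx I$ implies $\Prem_i(I')\le\Prem_i(I)$. The variance principle and concave distortion principles have these properties. The main example is the expected value principle
\begin{equation}\label{evp}
\Prem_i(I)=\lambda_i(1+\theta_i)\int_0^1I(y)\,dy,\qquad\theta_i>0.
\end{equation}

A \emph{policy} $u=(\Pi,c,I,P)$ consists of a predictable amount $\Pi_t$ held in the stock, an adapted right-continuous consumption rate $c_t\ge0$, a predictable contract $0\le I_t(y)\le L_t(y)$, and a predictable premium rate $P_t\ge\Prem_{\epsilon_{t-}}(I_t)$. Overpayment is allowed only to simplify the bookkeeping, and under \eqref{evp} our constructions never introduce it. With the retention $R_t=L_t-I_t$, wealth satisfies
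\begin{equation}\label{wealth}
dX_t=\big[rX_t+(\mu-r)\Pi_t-c_t-P_t\big]dt+\sigma\Pi_t\,dW_t-\int_0^1R_t(y)\,N(dt,dy).
\end{equation}
We require that $X_t\ge0$ and $\int_0^t(\Pi_s^2+c_s+P_s)\,ds<\infty$ almost surely for every finite $t\le T$.

A policy is a non-anticipative Borel functional of the noise, so it can be run on any copy of the noise. Policies that start at a later time are defined in the same way. In particular, fixing the history up to a claim gives, for almost every history, a continuation policy. By relabelling $\zeta$ we can always leave infinitely many of its coordinates unused. We call these coordinates \emph{fresh}.

We call $u$ a \emph{deductible policy} if $I_t=(L_t-d_t)^+$ almost everywhere, for a predictable $d_t\in[0,\infty]$. This includes full insurance and no insurance. We call $u$ \emph{incentive compatible} if, for almost every $(t,\omega)$, both $I_t$ and $R_t$ are nondecreasing functions of $L_t$.

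The \emph{outcome} of a policy is $O=(c,X_T,\epsilon)$, with $X_\infty:=0$. It takes values in a Polish space, where $c$ is regarded as an element of $L^1_{\mathrm{loc}}$. We say that $O'$ \emph{dominates} $O$ if
\[
E\,\Phi(O')\ge E\,\Phi(O)
\]
for every bounded Borel $\Phi$ that is nondecreasing in $(c,X_T)$ for each regime path. Equivalently, the outcomes can be coupled so that $\epsilon'=\epsilon$, $c'\ge c$ and $X'_T\ge X_T$. This partial order on laws is closed under weak convergence; see \citet{kamae} for both facts. The dominance is \emph{strict} if in addition $c'$ and $c$ have different laws and, when $T<\infty$, so do $X'_T$ and $X_T$. We use the same terms for policies.

\begin{prob}\label{prob}
Let $J$ be a function of the law of the outcome that is nondecreasing for dominance. Given the initial wealth and regime, select a policy that maximizes $J$.
\end{prob}

The criterion of \citet{zou} is of this kind, and it remains so for any nondecreasing utility. Other examples are rank-dependent and cumulative prospect values of terminal wealth or of discounted consumption, quantiles, and the probability of reaching a goal.

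We shall store surpluses in a \emph{side account}. Suppose that $X\ge0$ satisfies \eqref{wealth} with an additional outflow at a locally integrable rate $S_t\ge0$. Let $B\ge0$ solve
\begin{equation}\label{side}
dB_t=\big[(r-1)B_t+S_t\big]dt-B_{t-}\int_0^1\ell(y)\,N(dt,dy).
\end{equation}
Then $X+B$ is the wealth of the policy $(\Pi,c+B,I,P)$. Since $\ell<1$, the account stays positive once it has become positive.

\section{A Mixing Theorem}\label{sec_mix}

\begin{thm}\label{mix}
Let $u^0$ and $u^1$ be policies that start at time $s<T$ in the same regime, with wealth $x^0$ and $x^1$ and outcome laws $\Lambda^0$ and $\Lambda^1$. Let $0<p<1$. Then there is a policy with initial wealth $(1-p)x^0+px^1$ whose outcome dominates $(1-p)\Lambda^0+p\Lambda^1$. The dominance is strict if $x^0\ne x^1$. The construction depends measurably on any parameter on which the data depend measurably.
\end{thm}

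\begin{pf}
If $x^0=x^1$, we choose between the policies with a fresh variable. Suppose that $x^0\ne x^1$. We reserve a fresh uniform variable $\zeta'$ and leave it out of the filtration until Step 4.

\emph{Step 1:} We run the two policies on two different Brownian motions.

In Step 2 we construct a martingale $p_t=p+\int_s^t\beta\,dW$ with values in $[0,1]$. Put $p^1_t=p_t$, $p^0_t=1-p_t$, $\beta^1=\beta$ and $\beta^0=-\beta$. As long as $p^j>0$, define
\[
W^j_t=W_t-\int_s^t\frac{\beta^j_v}{p^j_v}\,dv,\qquad j=0,1.
\]
Let $\Po^j$ be the probability with density $p^j_\infty/p^j_s$. By Girsanov's theorem, $W^j$ is a Brownian motion under $\Po^j$. The density process is continuous and starts at $1$, so the compensators of $\epsilon$ and $N$ and the law of $\zeta$ do not change. Hence $(W^j,\epsilon,N,\zeta)$ is a copy of the noise under $\Po^j$.

Let $(\Pi^j,c^j,I^j,P^j)$ and $X^j$ be the result of running $u^j$ on this copy. Up to any stopping time at which $0<p_t<1$, the measures $\Po^j$ and $\Po$ are equivalent. Up to such a time these processes are therefore defined $\Po$-almost surely, and $X^j$ solves \eqref{wealth} with $W^j$ in place of $W$. Put $D=X^1-X^0$.

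\emph{Step 2:} We construct $\beta$ in stages, on each of which it is constant.

Let $\rho_0=s$. Suppose that the construction has reached $\rho_n$, with $0<p_{\rho_n}<1$. If $D_{\rho_n}=0$, we stop. Otherwise put $a_n=2^{-n-1}\min(p^0_{\rho_n},p^1_{\rho_n})$ and $\beta=m\operatorname{sgn}D_{\rho_n}$, for an integer $m$ to be chosen. The stage ends at the first time $\rho_{n+1}$ at which one of the following occurs:
\begin{itemize}
\item[(A)] $p_t\in\{a_n,1-a_n\}$;
\item[(B)] $|X^j_t-X^j_{\rho_n}|>|D_{\rho_n}|/4$ or $|c^j_t-c^j_{\rho_n}|>1$, for $j=0$ or $j=1$;
\item[(C)] $t-\rho_n=2^{-n-2}\min(1,T-s)$.
\end{itemize}
By right-continuity, $\rho_{n+1}>\rho_n$. We take the least $m$ such that
\begin{equation}\label{big}
\tfrac12\,\xi_{\min}\,m\,|D_{\rho_n}|\ge|c^1_{\rho_n}-c^0_{\rho_n}|+3
\end{equation}
and such that, given $\F_{\rho_n}$, the stage ends by (A) with probability at least $1-2^{-n}$.

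To see that such an $m$ exists, fix a trial value and stop $p$ when (A) occurs. This time tends to $\rho_n$ in conditional probability as $m\to\infty$. Under the corresponding $\Po^j$, the conditional law of $(X^j,c^j)$ after $\rho_n$ does not depend on $m$, and its paths are right-continuous. So the conditional $\Po^j$-probability that $(X^j,c^j)$ triggers (B) before $\rho_n+h$ tends to $0$ with $h$, uniformly in $m$. The conditional density of $\Po$ with respect to $\Po^j$ is at most $1/a_n$, so the same is true under $\Po$. Thus all large $m$ qualify.

Let $\rho$ be the time at which we stop, or $\lim_n\rho_n$ if there are infinitely many stages. Put $\beta=0$ after $\rho$. By (C), $\rho<\min(s+1,T)$. By the Borel--Cantelli lemma, only finitely many stages fail to end by (A). Hence, almost surely, either there are finitely many stages and $D_\rho=0$, or there are infinitely many and $p_\rho\in\{0,1\}$.

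\emph{Step 3:} We define the policy before $\rho$.

A bar denotes an average with weights $p^0_t$ and $p^1_t$. For instance, $\bar X=p^0X^0+p^1X^1$. By the product rule,
\[
d(p^jX^j)=p^j\,dX^j+\beta^jX^j\,dW+\beta^j\sigma\Pi^j\,dt.
\]
The first term contains $p^j\sigma\Pi^j\,dW^j=p^j\sigma\Pi^j\,dW-\beta^j\sigma\Pi^j\,dt$, whose drift cancels the last term. Summing over $j$ gives
\[
d\bar X=\big[r\bar X+(\mu-r)\bar\Pi-\bar c-\bar P\big]dt+(\sigma\bar\Pi+\beta D)\,dW-\int_0^1\bar R(y)\,N(dt,dy).
\]
Losses are affine in wealth, so $\bar L$ is the loss at wealth $\bar X$. Moreover $0\le\bar I\le\bar L$, and $\bar P\ge\Prem(\bar I)$ by convexity. Therefore $\bar X$ satisfies \eqref{wealth} for the controls
\[
\big(\bar\Pi+\beta D_-/\sigma,\ \max(c^0,c^1),\ \bar I,\ \bar P\big),
\]
with the additional outflow
\[
S=\xi\beta D-\big(\max(c^0,c^1)-\bar c\big).
\]
On $[\rho_n,\rho_{n+1})$ we have $\beta D\ge m|D_{\rho_n}|/2$ and $|c^1-c^0|\le|c^1_{\rho_n}-c^0_{\rho_n}|+2$. So \eqref{big} gives $S\ge1$. We pay $S$ into a side account with $B_s=0$. This defines controls $(\Pi,c,I,P)$ before $\rho$, with wealth $X=\bar X+B$ and consumption $c=\max(c^0,c^1)+B$.

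\emph{Step 4:} We continue the policy after $\rho$.

Let $j^*=\mathbf 1_{\{\zeta'<p_\rho\}}$. Then $\Po(j^*=1)=p$. On the $\sigma$-field generated by the noise other than $\zeta'$, we have $\Po(\,\cdot\mid j^*=j)=\Po^j$. In particular, $X^{j^*}$ and $c^{j^*}$ are almost surely defined on the whole horizon. If there are finitely many stages, then $X_\rho=X^{j^*}_\rho+B_\rho>X^{j^*}_\rho$.

For the other case, consider the equivalent measure on $\F_{s+1}$ under which $\hat W=W+\int\xi\,dt$ is a Brownian motion. Before $\rho$, the process
\[
X_s+\int_s^te^{-\int_s^v r}\,\sigma\Pi_v\,d\hat W_v
\]
equals discounted wealth plus the discounted consumption, premiums and retained losses paid so far. It is a nonnegative continuous local martingale, so it converges as $t\uparrow\rho$ and has finite quadratic variation. It follows that $\int_s^\rho(\Pi^2+c+P)\,dt<\infty$ and that $X_{\rho-}$ exists. When there are infinitely many stages, $\rho$ is announced by the $\rho_n$, so neither $N$ nor $\epsilon$ jumps at $\rho$. Also $X\ge p^{j^*}X^{j^*}+B$, $p^{j^*}_t\to1$ and $\liminf_{t\uparrow\rho}B_t>0$. Hence $X_\rho>X^{j^*}_\rho$ in this case too.

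From $\rho$ on, we use the controls of $u^{j^*}$ and restart the side account at $B_\rho=X_\rho-X^{j^*}_\rho$, with no further deposits.

\emph{Step 5:} We compare the outcomes.

By construction, $c_t>c^{j^*}_t$ for all $t>s$, and $X_T>X^{j^*}_T$ if $T<\infty$. By Steps 1 and 4, the law of $(c^{j^*},X^{j^*}_T,\epsilon)$ is $(1-p)\Lambda^0+p\Lambda^1$. This is strict dominance. Every choice above is a hitting time or a least integer, which gives the measurability. \hfill$\Box$
\end{pf}

\begin{rem}
The extra stock position $\beta D/\sigma$ is always long. Its gains and losses decide which of the two policies the investor ends up following. Its risk premium pays for the larger of the two consumption rates until the decision is made.
\end{rem}

\section{Optimality of Deductible Insurance}\label{sec_arrow}

We begin with a static lemma. Part (a) goes back to \citet{ohlin}, and part (b) is the comonotone improvement of \citet{landsberger}. We include proofs because we need the improved contract to be a measurable function of the data.

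\begin{lem}\label{static}
Let $0\le I\le L$ be integrable, and let $R=L-I$.
\begin{itemize}
\item[(a)] Let $d\in[0,\infty]$ be the least number with $\int(L-d)^+=\int I$. Put $I^*=(L-d)^+$ and $R^*=L-I^*$. Then $R^*\cx R$, and the two laws differ unless $I=I^*$ almost everywhere.
\item[(b)] There is an $I^*$, depending measurably on $(L,I)$, such that $I^*$ and $R^*=L-I^*$ are nonnegative nondecreasing functions of $L$, with $I^*\cx I$ and $R^*\cx R$.
\end{itemize}
\end{lem}

\begin{pf}
(a) The case $d=\infty$ is trivial. Otherwise $R^*\le d$, with equality wherever $R>R^*$. For a convex $\varphi$ with right derivative $\varphi'$, this gives
\[
\varphi(R)-\varphi(R^*)\ge\varphi'(R^*)(R-R^*)\ge\varphi'(d)(R-R^*),
\]
and the right side has integral $0$. If the laws agree, then $R\le\min(L,d)=R^*$, and so $R=R^*$.

(b) Let $\mathsf L$, $\mathsf I$ and $\mathsf R$ be the integrals from $0$ of the quantile functions of $L$, $I$ and $R$. They are convex on $[0,1]$, and $\mathsf I+\mathsf R\le\mathsf L$, with equality at both ends. Let $\mathsf I^*$ be the greatest convex minorant of $\mathsf L-\mathsf R$, and put $\mathsf R^*=\mathsf L-\mathsf I^*$. Then $\mathsf I^*\ge\mathsf I$ and $\mathsf R^*\ge\mathsf R$, with equality at both ends.

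At each point, either $\mathsf R^*$ is touched from below by $\mathsf R$, or it differs locally from $\mathsf L$ by an affine function. So $\mathsf R^*$ has a local supporting line at every interior point, and it is convex. The derivatives of $\mathsf I^*$ and $\mathsf R^*$ are thus nonnegative and nondecreasing, and their sum is the quantile function of $L$. They are therefore nondecreasing functions of that quantile. Applying these functions to $L$ defines $I^*$ and $R^*$. The inequalities between the integrated quantiles are the two convex order relations. \hfill$\Box$
\end{pf}

\begin{thm}\label{arrowthm}
Let $u$ be any policy in the model of Section \ref{sec_model}.
\begin{itemize}
\item[(a)] Under the expected value principle \eqref{evp}, $u$ is dominated by a deductible policy with the same initial wealth. If $u$ is not a deductible policy, the dominance can be made strict.
\item[(b)] Under any premium principle of Section \ref{sec_model}, $u$ is dominated by an incentive compatible policy with the same initial wealth.
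\end{itemize}
\end{thm}

\begin{pf}
Let $I^*$ denote the contract given by the corresponding part of Lemma \ref{static}. In both cases $\Prem_i(I^*)\le\Prem_i(I)$ and $R^*\cx R$. Let $\tau_1<\tau_2<\cdots$ be the claim times, with $\tau_0=0$.

\emph{Step 1:} We improve the contract for one claim.

Fix $n$ and write $\tau=\tau_n$. On $(\tau_{n-1},\tau]$ we replace $I_t$ by $I_t^*$. We keep the other controls before $\tau$, so wealth is unchanged before $\tau$.

On $\{\tau<T\}$, condition on $\tau$ and the history before it, without the fresh variables. Write $x=X_{\tau-}$, $R=R_\tau$ and $R^*=R^*_\tau$. The mark $Y$ of the claim is uniform. For almost every $y$, let $u_y$ be the continuation of $u$ after a claim with mark $y$. It starts from wealth $x-R(y)$. If $\Lambda_y$ is its outcome law, then the conditional law of the outcome of $u$ after $\tau$ is $\int_0^1\Lambda_y\,dy$. The new policy has wealth $x-R^*(Y)$.

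Since $R^*\cx R$, Strassen's theorem gives a probability kernel $\kappa_y$ with mean $R^*(y)$ such that $\int_0^1\kappa_y\,dy$ is the law of $R$. Martingale couplings of this kind can be chosen measurably in a parameter \citep{leskela}, so $\kappa$ can be taken measurable in the history.

We use fresh variables to draw two retention levels. If $\kappa_Y$ is a point mass, put $b^0=b^1=R^*(Y)$ and $p=0$. Otherwise draw $(b^0,b^1)$ from the probability proportional to
\[
(b^1-b^0)\,\mathbf 1_{\{b^0\le R^*(Y)<b^1\}}\,\kappa_Y(db^0)\,\kappa_Y(db^1),
\]
and put $p=(R^*(Y)-b^0)/(b^1-b^0)$. Integration shows that choosing $b^1$ with probability $p$, and $b^0$ otherwise, reproduces $\kappa_Y$. Next draw $y^j$ from the conditional law of a uniform mark given $R=b^j$. Choosing $y^1$ with probability $p$, and $y^0$ otherwise, then gives a uniform mark. Thus
\begin{equation}\label{avg}
E\big[(1-p)\Lambda_{y^0}+p\Lambda_{y^1}\big]=\int_0^1\Lambda_y\,dy.
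\end{equation}

The available wealth is
\[
x-R^*(Y)=(1-p)\big(x-R(y^0)\big)+p\big(x-R(y^1)\big).
\]
If $p=0$, we continue with $u_{y^0}$. If $p>0$, we continue with the policy that Theorem \ref{mix} builds from $u_{y^0}$ and $u_{y^1}$. By \eqref{avg}, the new outcome after $\tau$ dominates the old one, conditionally on the history. The outcome before $\tau$ is unchanged and is part of that history. So the new policy dominates $u$, and it does so strictly if $\Po(\tau<T,\ p>0)>0$.

\emph{Step 2:} We improve the contract for every claim.

Put $u^{(0)}=u$, and obtain $u^{(n)}$ by applying Step 1 to $u^{(n-1)}$ at the $n$th claim. Then $u^{(n)}$ has contracts of the required form on $[0,\tau_n]$, and later steps do not alter it there. Since $\tau_n\to\infty$, these policies define a limit policy $u^{(\infty)}$ of the required form. The outcomes of $u^{(n)}$ converge almost surely to that of $u^{(\infty)}$. Dominance is transitive and closed under weak convergence, so $u^{(\infty)}$ dominates every $u^{(n)}$.

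\emph{Step 3:} We prove strictness in (a).

Suppose that $u$ is not a deductible policy. Let $n$ be the least index such that $I_t\ne I^*_t$ on a subset of $(\tau_{n-1},\tau_n\wedge T]$ of positive $dt\otimes d\Po$ measure. We may take $u^{(n-1)}=u$. Since the claim intensity is positive, $\Po(\tau_n<T,\ I_{\tau_n}\ne I^*_{\tau_n})>0$. On this event $R$ and $R^*$ have different laws, by Lemma \ref{static}(a). So with positive probability $\kappa_Y$ is not a point mass, and then $p>0$ with positive conditional probability. Hence $u^{(n)}$ strictly dominates $u$, and so does $u^{(\infty)}$. \hfill$\Box$
\end{pf}

\begin{cor}
The value of Problem \ref{prob} does not change if only incentive compatible policies are allowed. Under \eqref{evp}, it does not change if only deductible policies are allowed. If, under \eqref{evp}, $J$ increases strictly under strict dominance, then every optimal policy is a deductible policy.
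\end{cor}

\section{Explicit Formula for the Deductible}\label{sec_level}

In this section we assume \eqref{evp}, proportional losses ($z_i=0$) and positive initial wealth. A \emph{regular feedback policy} pays exactly the premium \eqref{evp} and has the form
\[
\Pi_t=\Pi(t,X_{t-},\epsilon_{t-}),\quad c_t=c(t,X_t,\epsilon_t),\quad I_t(y)=I(t,X_{t-},\epsilon_{t-},y).
\]
Here $\Pi$ is $C^1$ in $(t,x)$, $c$ is continuous, $I$ is Borel, and for some constant $K$,
\[
x/K\le\Pi(t,x,i)\le Kx,\qquad 0\le c(t,x,i)\le Kx.
\]
Wealth then stays positive and has finite moments of every real order.

We call such a policy \emph{wasteful} if there are a Borel stock rule $\tilde\Pi$, a Borel contract $\tilde I$ and a Borel withdrawal rate $S(t,x,i)\ge0$ with the following properties. The ratios $\tilde\Pi/x$ and $S/x$ are bounded, and $S$ is not zero almost everywhere. With the feedback rules $(\tilde\Pi,c+S,\tilde I)$, the premium \eqref{evp} and the same initial state, \eqref{wealth} has an adapted solution $\tilde X$ such that
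\begin{equation}\label{same}
(\tilde X_t,\epsilon_t)\ \text{and}\ (X_t,\epsilon_t)\ \text{have the same law for every }t.
\end{equation}

If $S$ is paid into a side account, the resulting policy has consumption $c(t,\tilde X_t,\epsilon_t)+B_t$ and wealth $\tilde X_t+B_t$. At every date and in every regime, both are stochastically at least as large as before, and from some date on their laws are strictly larger. So a wasteful policy is rejected by every criterion that depends only on these date-by-date laws and increases strictly with them.

\begin{lem}\label{density}
Under a regular feedback policy, $\Po(X_t\in dx,\ \epsilon_t=i)=f(t,x,i)\,dx$ for $0<t<T$. On each compact subset of $(0,T)\times(0,\infty)$, the density $f$ is bounded, bounded away from $0$, and H\"older continuous of order $1/2$ in $x$, uniformly in $t$.
\end{lem}

\begin{pf}
Fix $i$ and put $Z_t=\int_1^{X_t}dv/(\sigma_i\Pi(t,v,i))$. This is a $C^{1,2}$ change of variables, so it suffices to treat $m_t=\Po(Z_t\in\cdot\,,\ \epsilon_t=i)$. In regime $i$ and between jumps, $dZ=b(t,Z)\,dt+dW$ with $b$ locally bounded. The jump rates are bounded, so
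\[
\partial_tm=\tfrac12m''-(bm)'+g_t
\]
in the sense of distributions, where the signed measures $g_t$ have bounded total variation. Let $\chi$ be smooth with compact support in $(0,T)\times\mathbb R$, and let $\gamma_t$ be the heat kernel. Duhamel's formula gives
\[
\chi m_t=\int_0^t\big[\gamma'_{t-s}*(b^\chi m_s)+\gamma_{t-s}*g^\chi_s\big]ds.
\]
Here $b^\chi$ is bounded with compact support, and the $g^\chi_s$ have bounded total variation. Since $\|\gamma_t'\|_{L^4}=Ct^{-7/8}$ and $\|\gamma_t\|_{L^4}=Ct^{-3/8}$, the measures $m_t$ are locally bounded in $L^4$. On bounded time intervals we also have
\[
\|\gamma_t'*\psi\|_{C^{1/2}}\le Ct^{-7/8}\|\psi\|_{L^4},\qquad
\|\gamma_t*g\|_{C^{1/2}}\le Ct^{-3/4}\|g\|_{TV}.
\]
A second use of Duhamel's formula gives the upper bound and the H\"older bound.

For the lower bound, take $t_0>0$ smaller than all times in the compact set. With positive probability, $\epsilon_{t_0}=i$, $Z_{t_0}$ lies in a fixed compact interval, and no jump occurs from $t_0$ up to the last of those times. Kill $Z$ outside a larger compact interval, on which $b$ is bounded. By Girsanov's theorem, its transition density is the Gaussian density times
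\[
E^{\mathrm{br}}\Big[\exp\Big(\int b\,dZ-\tfrac12\int b^2\,dt\Big);\ Z\text{ stays in the interval}\Big],
\]
where $E^{\mathrm{br}}$ refers to a Brownian bridge. Uniformly in the endpoints concerned, the bridge stays in the interval with probability bounded away from $0$, and the integral of the absolute value of its drift has bounded expectation. So the exponent is bounded in $L^1$ on that event, and Jensen's inequality gives the lower bound. \hfill$\Box$
\end{pf}

We shall use two published results.
\begin{itemize}
\item[(F1)] A scalar equation $dZ=b(t,Z)\,dt+a(t,Z)\,dW$ with bounded Borel coefficients has a pathwise unique strong solution if $a$ is bounded away from $0$ and H\"older continuous of order $1/2$ in space, uniformly in time \citep{veretennikov,legall}.
\item[(F2)] Consider a jump-diffusion generator on $\mathbb R^n$ with Borel, time-dependent coefficients. Suppose that the jump rate is bounded, and that the drift, the volatility and the jump sizes grow at most linearly. Then every weakly continuous family of probabilities that solves the forward equation is the family of one-dimensional laws of a solution of the martingale problem \citep{rockner}.
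\end{itemize}

Since $\Pi\le Kx$, equation \eqref{law} has a unique solution $d=d(t,x,i)\in(0,x)$, and this solution is continuous.

\begin{thm}\label{levelthm}
Assume \eqref{evp} and proportional losses. A regular feedback policy is not wasteful if and only if
\begin{equation}\label{contract}
I(t,x,i,y)=\big(\ell_i(y)x-d(t,x,i)\big)^+
\end{equation}
for every $i$ and almost every $(t,x,y)$, where $d$ solves \eqref{law}. If \eqref{contract} fails, then $\tilde\Pi-\Pi$ and $\tilde I-I$ can be taken arbitrarily small in the uniform norm, and zero outside a compact set of $(t,x)$.
\end{thm}

\begin{pf}
Write $k=1+\theta$ and $A=(\mu-r)/(\sigma^2\Pi)$, so that \eqref{law} reads $\int_{x-d}^xA=\ln k$. The generator of $(X,\epsilon)$ is
\begin{align*}
\Lop\varphi={}&\Big[rx+(\mu-r)\Pi-c-\lambda k\int_0^1I\,dy\Big]\varphi'+\tfrac12\sigma^2\Pi^2\varphi''\\
&+\lambda\int_0^1\big[\varphi(x-R,i)-\varphi(x,i)\big]dy+\sum_jq_{ij}\varphi(x,j).
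\end{align*}
Let $\tilde\Lop$ be the same operator for $(\tilde\Pi,c+S,\tilde I)$. In Steps 1 to 3 we suppose that \eqref{contract} fails in regime $i$. We change the policy only in that regime, and we omit the index.

\emph{Step 1:} We move the contract towards \eqref{contract}.

There are $a>0$ and a compact rectangle in $(0,T)\times(0,\infty)$ over which one of the sets
\[
\mathcal E_{+}=\{R\ge d+2a\},\qquad\mathcal E_{-}=\{R\le\min(L,d)-2a\}
\]
has positive measure in $(t,x,y)$. Let $\mathcal E$ be that set, restricted to the rectangle, and let $\varsigma=\pm1$ be its sign. For $0<h<a$, put $\tilde R=R-\varsigma h\mathbf 1_{\mathcal E}$ and $\tilde I=L-\tilde R$. Then $0\le\tilde I\le L$. Define
\begin{align*}
n(t,x,v)=\lambda f(t,x)\operatorname{Leb}\{y:\ &(t,x,y)\in\mathcal E,\\
&v\text{ lies between }x-R\text{ and }x-\tilde R\}.
\end{align*}
Uniformly in $h$, the function $n$ is bounded, has compact support in $(0,T)\times(0,\infty)^2$, and satisfies $\int n\,dv=O(h)$. Together with the change of premium, the new contract changes $\int\Lop\varphi\,f\,dx$ by
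\begin{equation}\label{change1}
\varsigma\iint\big[\varphi'(v)-k\varphi'(x)\big]\,n(t,x,v)\,dv\,dx.
\end{equation}

Where $n>0$, we have $v\le x$ and $\varsigma(x-d-v)\ge a$. So $\varsigma(\int_v^xA-\ln k)$ is bounded below there by a positive constant. We can therefore choose $\eta>0$, independent of $h$, such that
\[
G(t,v,w)=\exp\int_v^w(A-\varsigma\eta)
\]
satisfies $\varsigma(G(t,v,x)-k)\ge0$ wherever $n>0$. Put
\begin{align*}
\Gamma(t,x)&=\int\varsigma\big(G(t,v,x)-k\big)\,n(t,x,v)\,dv,\\
H(t,w)&=\iint_{v<w<x}G(t,v,w)\,n(t,x,v)\,dv\,dx.
\end{align*}
Both functions are nonnegative, compactly supported and $O(h)$. The function $H$ is Lipschitz in $w$, uniformly in $t$, and is positive on a set of positive measure. By the identity
\[
G(t,v,x)\varphi'(x)-\varphi'(v)=\int_v^xG(t,v,w)\big[\varphi''+(A-\varsigma\eta)\varphi'\big](w)\,dw,
\]
the quantity \eqref{change1} equals
\begin{equation}\label{change2}
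\int\big[\Gamma+\eta H-\varsigma AH\big]\varphi'\,dx-\varsigma\int H\varphi''\,dx.
\end{equation}

\emph{Step 2:} We cancel \eqref{change2} with the stock and a withdrawal.

For small $h$, Lemma \ref{density} allows us to define
\[
\tilde\Pi=\Big(\Pi^2+\frac{2\varsigma H}{\sigma^2f}\Big)^{1/2},\qquad
S=\frac{\Gamma+\eta H-\varsigma AH}{f}+(\mu-r)(\tilde\Pi-\Pi).
\]
The change in the variance cancels the second integral in \eqref{change2}. The withdrawal, net of the change in the risk premium, cancels the first. Hence
\begin{equation}\label{balance}
\int(\tilde\Lop-\Lop)\varphi\;f(t,x)\,dx=0
\end{equation}
for all $t\in(0,T)$ and all $\varphi\in C_c^2$.

Expanding the square root gives $(\mu-r)(\tilde\Pi-\Pi)=\varsigma AH/f+O(H^2)$. So $fS=\Gamma+\eta H+O(H^2)$, which is at least $\eta H/2$ for small $h$. Thus $S\ge0$, and $S$ is not zero almost everywhere. All the changes are $O(h)$ and have compact support.

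\emph{Step 3:} We prove \eqref{same}.

By Lemma \ref{density}, $\tilde\Pi$ is locally bounded away from $0$ and locally H\"older of order $1/2$ in $x$. We apply (F1), with localization, between consecutive jumps of $N$ and $\epsilon$. The coefficients are $O(x)$ and $\ell\le\bar\ell<1$, so the solution reaches neither $0$ nor $\infty$. This gives a pathwise unique strong solution $\tilde X$. Every solution of the martingale problem for $\tilde\Lop$ is a weak solution of the same equation \citep{kurtz}, so it has the law of $(\tilde X,\epsilon)$.

The laws of $(X_t,\epsilon_t)$ solve the forward equation for $\Lop$. By \eqref{balance}, they also solve it for $\tilde\Lop$. We regard $(0,\infty)\times\St$ as a subset of $\mathbb R^2$ and extend the coefficients by $0$. Then (F2) gives \eqref{same}, and the policy is wasteful.

\emph{Step 4:} We prove the converse.

Suppose that \eqref{contract} holds, and that rules $(\tilde\Pi,c+S,\tilde I)$ with $S\ge0$ and with $\tilde\Pi/x$ and $S/x$ bounded satisfy \eqref{same}. Subtracting the two forward equations gives \eqref{balance} for every $i$, almost every $t$ and all $\varphi\in C_c^2(0,\infty)$. Fix such a pair $(t,i)$, and choose $\varphi$ with
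\[
\varphi'(x)=\exp\Big(-\int_1^xA(t,v,i)\,dv\Big).
\]
Since $xA$ is bounded, $\varphi$ and its first two derivatives grow at most polynomially in $x$ and $1/x$. The moments of $X_t$ are finite, so cutoffs in $\ln x$ extend \eqref{balance} to this $\varphi$.

The function $\varphi$ is concave, with $\varphi''=-A\varphi'$ and $\varphi'(x-d)=k\varphi'(x)$. Hence $\Pi$ maximizes $(\mu-r)\tilde\Pi\varphi'+\frac12\sigma^2\tilde\Pi^2\varphi''$ over $\tilde\Pi$. Likewise, $\min(L,d)$ maximizes $\varphi(x-\tilde R)+k\tilde R\varphi'(x)$ over $\tilde R\in[0,L]$. It follows that $(\tilde\Lop-\Lop)\varphi\le-S\varphi'$ almost everywhere. Since $f\varphi'>0$, \eqref{balance} forces $S=0$ almost everywhere. \hfill$\Box$
\end{pf}

\begin{rem}
For a concave expected utility with a smooth value function, \eqref{law} follows from the first-order conditions of \citet{zou}. Theorem \ref{levelthm} shows that no utility is needed. It also shows that a regular feedback policy can be improved, date by date, without the large stock positions used in Theorem \ref{mix}.
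\end{rem}

\section{Economic Analysis}\label{sec_econ}

\subsection{Impact of the stock holding on the deductible}

We keep the assumptions of Section \ref{sec_level}. If $\Pi=\pi_ix$ with $\pi_i>0$, then \eqref{law} gives
\[
\frac{d}{x}=1-(1+\theta_i)^{-\sigma_i^2\pi_i/(\mu_i-r_i)}.
\]
So an investor who adopts the stock share in \eqref{zc}, for whatever reason, must also adopt the deductible in \eqref{zc} if she is not to waste money.

\citet{zou} found it surprising that the claim intensity is absent from their condition for buying insurance. Equation \eqref{law} shows that this is general. Once the stock rule is given, the deductible depends neither on the intensity, nor on the loss distribution, nor on the switching rates.

Differentiating \eqref{law} gives
\[
\frac{\partial d}{\partial x}=1-\frac{\Pi(t,x-d,i)}{\Pi(t,x,i)}.
\]
If the stock holding rises with wealth, so does the deductible. \citet{armantier} find that risky holdings and insurance coverage both rise with wealth across households. In our model, a single policy under which the stock holding rises with wealth while a binding deductible falls is wasteful.

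\begin{exm}
Let $\mu-r=0.06$, $\sigma=0.2$ and $\theta=0.25$. By \eqref{law}, the deductible is about $0.149$ times the harmonic mean of the stock holding over $[x-d,x]$. A holding of \$50{,}000 on that interval requires a deductible of about \$7{,}440. A binding deductible of \$500 requires a harmonic mean of about \$3{,}360.
\end{exm}

Within the model, then, probability weighting of terminal wealth cannot make a regular feedback policy with a low deductible and a large stock holding optimal, as long as the criterion is strictly increasing for first-order dominance.

\subsection{Impact of access to the stock}

Continuous time alone does not give Theorem \ref{arrowthm}(a).

\begin{exm}
Suppose that the stock cannot be traded. Take one regime, $r=0$, initial wealth $1$, and $\lambda(1+\theta)T=0.2$. Let a claim destroy $10\%$ or $50\%$ of wealth, with equal probabilities. Consider the policy that consumes nothing, insures the small loss in full, and leaves the large loss uninsured. If no large claim occurs, then $X_T=e^{-0.01}$. Hence $\Po(X_T\ge0.99)\ge e^{-\lambda T/2}$.

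Now take any deductible policy, and call a time covered if $d_t\le0.01$. Wealth cannot increase. On $\{X_T\ge0.99\}$, total premiums are therefore at most $0.01$, and the premium rate at covered times is at least $\lambda(1+\theta)(0.3\times0.99-0.01)$. So the covered time is less than $T/5$. On the same event, no claim occurs at an uncovered time. Thus $\Po(X_T\ge0.99)\le e^{-4\lambda T/5}$, and no deductible policy dominates the first policy.
\end{exm}

\section{Conclusions}\label{sec_concl}

We have studied the consumption, investment and insurance problem with regime switching for an investor who need not be risk averse. When she can randomize and trade a stock with a positive risk premium without limits, a reduction of the retained loss in the convex order can be turned into a first-order improvement of her lifetime outcome. Deductibles therefore suffice under the expected value principle, and incentive compatible contracts suffice under convex principles that respect the convex order. For expected value premiums, proportional losses and regular feedback policies, the stock rule also determines the level of the deductible.

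These results concern criteria that are evaluated at time $0$ on the law of the outcome, and on its date-by-date laws in the case of \eqref{law}. They do not cover an investor who evaluates each insurance contract separately from her other decisions, or one who cannot commit to a policy. They also do not assert that an optimal policy exists for every criterion.

\end{document}
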